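# Variational inequality and fixed point problems for Lipschitz pseudo-contractive mappings: a sharp convergence condition in uniformly convex and uniformly smooth spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Chen used two projected steps and one Ishikawa step to approximate, in Hilbert space, a common solution of a variational inequality and a fixed point problem for a Lipschitz pseudo-contractive mapping. We analyze their algorithm in uniformly convex and uniformly smooth Banach spaces. We assume that a common solution exists, that the constraint set is a sunny nonexpansive retract, and that the operator $A$ of the variational inequality makes $I-\Lambda A$ nonexpansive for some $\Lambda>0$. For suitably coupled vanishing parameters, we prove strong convergence if the space is $q$-uniformly convex with $q<3$ or $s$-uniformly smooth with $s>3/2$. This covers every $L_p$, $1<p<\infty$. Both bounds are sharp, already in dimension three. We also identify a geometric condition that is necessary and sufficient for convergence in all spaces finitely representable in the given one. Finally, constant Ishikawa parameters, which are admissible in Hilbert space, can give unbounded iterates in $L_p$ for every $p\ne2$.

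*Keywords:* variational inequality problem, fixed point problem, Ishikawa iteration, pseudo-contractive mapping, Banach space, strong convergence.

*2020 MSC:* 47J25, 47H06, 47H09, 46B20.

## 1. Introduction

Let $X$ be a real smooth Banach space with normalized duality mapping $J$, and let $C\subset X$ be nonempty, closed and convex. Given $A:C\to X$, we write $VI(C,A)$ for the set of points $x^*\in C$ with

$$\langle Ax^*,J(x-x^*)\rangle\ge0,\qquad \forall x\in C. \tag{1.1}$$

In Hilbert space this is the classical variational inequality. The Banach space form was studied by Aoyama, Iiduka and Takahashi [1]. If $Q_C$ is a sunny nonexpansive retraction of $X$ onto $C$ and $\lambda>0$, then (1.1) is equivalent to

$$x^*=Q_C(x^*-\lambda Ax^*). \tag{1.2}$$

We seek a point of $F=Fix(T)\cap VI(C,A)$, where $T:C\to C$ is $L$-Lipschitz and pseudo-contractive.

Building on the extra-gradient method and on Ishikawa's iteration [7], Zhang and Chen [14] proposed the scheme

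$$\begin{cases}y_n=Q_C(x_n-\lambda_nAx_n),\\ z_n=Q_C\big((1-\alpha_n)(y_n-\lambda_nAy_n)\big),\\ x_{n+1}=(1-\beta_n)z_n+\beta_nT\big((1-\gamma_n)z_n+\gamma_nTz_n\big).\end{cases} \tag{1.3}$$

They work in Hilbert space, where $Q_C$ is the metric projection, and take $A$ inverse strongly monotone. Their theorem asserts convergence to the minimum-norm point of $F$ when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$0<c<\beta_n<e<\gamma_n<d<\frac1{1+\sqrt{1+L^2}}.$$

A restriction on $\lambda_n$ is also needed; see Remark 1. Jolaoso and Aphane [8] later treated pseudomonotone operators by another method, again in Hilbert space.

In Banach spaces, Yu and Song [13] and Cai [3] solved common solution problems for *strict* pseudo-contractions. Ceng, Petruşel, Yao and Yao [4] allowed Lipschitz pseudo-contractions, using an implicit method. Chidume and Zegeye [5] gave an explicit regularization method with slowly varying parameters for a single Lipschitz pseudo-contraction; it can be applied to an average of $T$ and $Q_C(I-\lambda A)$. Kang and Rafiq [9] considered the Ishikawa iteration without a variational inequality. These results do not cover (1.3). The proof in [14] needs the Ishikawa step not to increase the distance to a fixed point, and we shall see that this fails in $L_p$, $p\neq 2$, however small the parameters are.

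In this paper we take $X$ uniformly convex and uniformly smooth, $F\ne\emptyset$, and $I-\Lambda A$ nonexpansive for some $\Lambda>0$. In Hilbert space the last assumption is exactly inverse strong monotonicity. We prove the following.

1. With suitable vanishing $\alpha_n,\beta_n,\gamma_n$, the scheme (1.3) converges strongly if $X$ satisfies a geometric condition (G). The condition holds in every $L_p$, $1<p<\infty$. The parameters need not depend on $L$ or vary slowly. The same theorem includes the Hilbert space result of [14] (Theorem 1).
2. Condition (G) is necessary for this conclusion to hold in all spaces finitely representable in $X$ (Theorem 2).
3. Condition (G) follows from $q$-uniform convexity with $q<3$, and also from $s$-uniform smoothness with $s>3/2$ (Proposition 2). Convergence fails in a three-dimensional space with $q=3$ and $s=3/2$ (Example 1).
4. Constant $\beta_n,\gamma_n$ can lead to divergence in $L_p$ for every $p\ne2$ (Example 2).

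## 2. Preliminaries

The moduli of convexity and smoothness of $X$ are

$$\delta_X(t)=\inf\Big\{1-\frac{\|x+y\|}2:\|x\|,\|y\|\le1,\ \|x-y\|\ge t\Big\},$$

$$\rho_X(t)=\sup\Big\{\frac{\|x+y\|+\|x-y\|}2-1:\|x\|=1,\ \|y\|\le t\Big\}.$$

The space is *$q$-uniformly convex* if $\delta_X(t)\ge ct^q$, and *$s$-uniformly smooth* if $\rho_X(t)\le Kt^s$. Here and below, $c$ and $K$ denote positive constants whose values may change.

We use the following standard facts (see [2, 6]). A uniformly smooth space is reflexive, and its duality mapping is uniformly continuous on bounded sets. In every smooth space,

$$\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle. \tag{2.1}$$

If $X$ is uniformly convex, $\{u_n\}$ and $\{v_n\}$ are bounded, and $\mu_n$ stays in a compact subset of $(0,1)$, then

$$\max\{\|u_n\|,\|v_n\|\}-\|(1-\mu_n)u_n+\mu_nv_n\|\to0\quad\Longrightarrow\quad u_n-v_n\to0. \tag{2.2}$$

A Banach space $Y$ is *finitely representable* in $X$ if each finite-dimensional subspace of $Y$ embeds in $X$ with distortion arbitrarily close to $1$. Then $\delta_Y\ge\delta_X$ on $[0,2)$ and $\rho_Y\le\rho_X$. Every ultraproduct of subspaces of $X$ is finitely representable in $X$.

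**Proposition 1** ([6]). *Let $X$ be smooth and let $Q_C$ be a sunny nonexpansive retraction of $X$ onto $C$. For $x,y\in X$ and $z\in C$:*

(1) *$z=Q_Cx$ if and only if $\langle x-z,J(w-z)\rangle\le0$ for all $w\in C$. In particular, $Q_C$ is unique.*

(2) *$\|Q_Cx-Q_Cy\|^2\le\langle x-y,J(Q_Cx-Q_Cy)\rangle$.*

**Definition 1.** An operator $B$ is *accretive* if $\langle Bx-By,J(x-y)\rangle\ge0$ on its domain. Equivalently, $\|x-y\|\le\|x-y+t(Bx-By)\|$ for all $t>0$. A mapping $T$ is *pseudo-contractive* if $I-T$ is accretive.

By the Lumer–Phillips theorem, a bounded accretive linear operator $M$ satisfies $\|\exp(-tM)\|\le1$ for $t\ge0$.

**Definition 2.** A uniformly convex and uniformly smooth space $X$ satisfies *condition* (G) if, for every Banach space $Y$ finitely representable in $X$, every bounded accretive linear $M:Y\to Y$ and every unit vector $v\in Y$,

$$\langle Mv,Jv\rangle=\langle M^2v,Jv\rangle=0\quad\Longrightarrow\quad Mv=0. \tag{2.3}$$

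Thus a nonconstant orbit $\exp(-tM)v$ may not stay within $O(t^3)$ of the hyperplane supporting the unit ball at $v$.

**Proposition 2.** *A uniformly convex and uniformly smooth space $X$ satisfies* (G) *if*

$$\limsup_{t\to0^+}\frac{\delta_X(t)}{t^3}=\infty\qquad\text{or}\qquad\liminf_{t\to0^+}\frac{\rho_X(t)}{t^{3/2}}=0.$$

*Proof.* Let $Y,M,v$ satisfy the hypothesis of (2.3), and put $f(t)=\langle\exp(-tM)v,Jv\rangle$. Taylor's formula gives $1-f(t)\le Kt^3$ for $t\ge0$. Evaluating $Jv$ at the midpoint of $v$ and $\exp(-tM)v$, we get, for small $t$,

$$2\delta_X(\|v-\exp(-tM)v\|)\le1-f(t)\le Kt^3.$$

If $Mv\ne0$, this forces $\delta_X(t)=O(t^3)$. The first case follows.

For the second case, take $h\in Y$. Since $\|v-h\|\ge1-\langle h,Jv\rangle$,

$$f(t)+\langle\exp(-tM)h,Jv\rangle\le\|v+h\|\le1+\langle h,Jv\rangle+2\rho_X(\|h\|).$$

Put $h=sw$ with $\|w\|=1$, and $t=\varepsilon\sqrt s$. Then

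$$-\varepsilon s^{3/2}\langle Mw,Jv\rangle\le2\rho_X(s)+K\varepsilon^3s^{3/2}+O(s^2).$$

Divide by $\varepsilon s^{3/2}$, let $s\to0$ along a sequence with $\rho_X(s)/s^{3/2}\to0$, and then let $\varepsilon\to0$. Using both $w$ and $-w$, we find that $\langle Mw,Jv\rangle=0$ for all $w$. Hence $f'\equiv0$ and $f\equiv1$. Strict convexity gives $\exp(-tM)v=v$ for $t\ge0$, so $Mv=0$. □

Since $L_p$ is $2$-uniformly convex for $1<p\le2$ and $2$-uniformly smooth for $2\le p<\infty$, all these spaces satisfy (G).

**Lemma 1** ([12]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nb_n+\sigma_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup b_n\le0$, $\sigma_n\ge0$ and $\sum\sigma_n<\infty$. Then $a_n\to0$.*

**Lemma 2** ([11, 12]). *Let $X$ be uniformly smooth and let $W:X\to X$ be nonexpansive with $Fix(W)=F\ne\emptyset$. There is a sunny nonexpansive retraction $Q_F$ of $X$ onto $F$. If $x^*=Q_F(0)$, $\{z_n\}$ is bounded and $z_n-Wz_n\to0$, then $\limsup\langle x^*,J(x^*-z_n)\rangle\le0$.*

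*Proof.* Reich's theorem [11] states that $Q_F$ exists and that the solutions of $w_t=(1-t)Ww_t$ converge strongly to $x^*$ as $t\to0^+$. Applying (2.1) to $w_t-z_n=(1-t)(Ww_t-z_n)-tz_n$ gives

$$\limsup_n\langle w_t,J(w_t-z_n)\rangle\le\frac t2\sup_n\|w_t-z_n\|^2.$$

Let $t\to0$ and use the uniform continuity of $J$ on bounded sets. □

From now on, $T:C\to C$ is $L$-Lipschitz and pseudo-contractive. We put $B=I-T$, $\ell=1+L$ and

$$U_{\beta,\gamma}x=(1-\beta)x+\beta T((1-\gamma)x+\gamma Tx).$$

**Lemma 3** ([7]; see also [14, (2.2) and (3.8)]). *In Hilbert space, if $x^*\in Fix(T)$, $x\in C$ and $0<\beta\le\gamma<1$, then*

$$\|U_{\beta,\gamma}x-x^*\|^2\le\|x-x^*\|^2-\beta\gamma(1-2\gamma-\gamma^2L^2)\|Bx\|^2.$$

The next three lemmas replace this inequality in Banach spaces. The first compares the Ishikawa step with an implicit step, an idea familiar from Nemirovski's analysis of the extra-gradient method [10]. For $0<\gamma\le\bar\gamma:=1/(2\ell)$ and $x\in C$, let $R_\gamma x$ be the unique $u\in C$ with $u=(1-\gamma)x+\gamma Tu$, given by the contraction principle. Equivalently,

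$$x=u+\tau Bu,\qquad\tau=\frac\gamma{1-\gamma}\le2\gamma. \tag{2.4}$$

**Lemma 4.** *The mapping $R_\gamma$ is nonexpansive, $Fix(R_\gamma)=Fix(T)$, and $\|BR_\gamma x\|\le\|Bx\|\le2\|BR_\gamma x\|$. If $x^*\in Fix(T)$, $0<\beta\le\gamma$ and $\theta=\beta/\gamma$, then*

$$\|U_{\beta,\gamma}x-(1-\theta)x-\theta R_\gamma x\|\le2\ell^3\beta\gamma^2\|x-x^*\|. \tag{2.5}$$

*Proof.* The first two assertions follow from (2.4) and accretivity. With $u=R_\gamma x$, we have

$$\tau\|Bu\|=\|x-u\|\le\|x-u+\tau(Bx-Bu)\|=\tau\|Bx\|,$$

and $\|Bx\|\le(1+\ell\tau)\|Bu\|\le2\|Bu\|$.

Let $y=(1-\gamma)x+\gamma Tx$. Then $y-u=\gamma(Tx-Tu)$ and $(1-\theta)x+\theta u=(1-\beta)x+\beta Tu$. The left side of (2.5) is therefore

$$\beta\|Ty-Tu\|\le\beta\gamma L^2\|x-u\|\le2L^2\beta\gamma^2\|Bx\|.$$

Finally, $\|Bx\|\le\ell\|x-x^*\|$. □

The second lemma reduces the problem to linear operators. It adapts the technique of averaging derivatives and taking weak limits from the Lipschitz theory of Banach spaces [2, Chapter 7]. The set $C$ may have empty interior.

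**Lemma 5.** *Let $X$ be reflexive and smooth, and let $u,u'\in C$. There are a closed subspace $Y\ni u-u'$ and an accretive linear operator $M:Y\to Y$ such that $\|M\|\le\ell$ and $M(u-u')=Bu-Bu'$.*

*Proof.* We may assume $u\ne u'$. Choose a countable set $\{w_0,w_1,\dots\}\subset C$, with $w_0=u'$ and $w_1=u$, that is stable under $T$ and under rational convex combinations. Its closure is convex and $T$-invariant. Put

$$C_k=\operatorname{conv}\{w_0,\dots,w_k\},\qquad Y_k=\operatorname{span}(C_k-u'),\qquad Y=\overline{\textstyle\bigcup_kY_k}.$$

Then $B(C_k)\subset Y$.

Fix $k\ge1$, and choose $a,a'$ in the relative interior of $C_k$ within distance $1/k$ of $u,u'$, respectively. Convolve $B$ with a smooth probability density on $Y_k$ supported in a sufficiently small ball about $0$. On a relatively open convex neighborhood of $[a',a]$, this gives a smooth $Y$-valued mapping $\widetilde B$ that is $\ell$-Lipschitz and satisfies $\|\widetilde B-B\|\le\ell/k$. It is accretive, because the defining inequality is linear in $B$ and invariant under translations. Hence

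$$M_k=\int_0^1\widetilde B'(a'+t(a-a'))\,dt:\ Y_k\to Y$$

satisfies $\|M_k\|\le\ell$ and $\langle M_kh,Jh\rangle\ge0$ for $h\in Y_k$. Since $M_k(a-a')=\widetilde Ba-\widetilde Ba'$, we also have

$$\|M_k(u-u')-(Bu-Bu')\|\le6\ell/k.$$

By reflexivity and a diagonal argument, there is a subsequence along which $M_kh$ converges weakly for every $h\in\bigcup_kY_k$. The limit is a linear operator with values in $Y$, and its continuous extension to $Y$ has the required properties. □

**Lemma 6.** *Let $X$ satisfy* (G), *let $x^*\in Fix(T)$, let $\{z_n\}\subset C$ be bounded, and let $\gamma_n\to0^+$. If*

$$\|z_n-x^*\|^2-\|R_{\gamma_n}z_n-x^*\|^2=o(\gamma_n^2),$$

*then $Bz_n\to0$.*

*Proof.* Put $u_n=R_{\gamma_n}z_n$ and $\tau_n=\gamma_n/(1-\gamma_n)$. Suppose the conclusion fails. By Lemma 4, we may pass to a subsequence with $\|Bu_n\|\ge\varepsilon>0$. Then $\|u_n-x^*\|$ is bounded, and is at least $\varepsilon/\ell$.

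Apply Lemma 5 to $u_n$ and $x^*$ to obtain $M_n:Y_n\to Y_n$, and set $v_n=(u_n-x^*)/\|u_n-x^*\|$. By (2.4) and the hypothesis,

$$\inf_n\|M_nv_n\|>0,\qquad\|v_n+\tau_nM_nv_n\|^2=1+o(\tau_n^2). \tag{2.6}$$

Since $1\le1+\tau_n\langle M_nv_n,Jv_n\rangle\le\|v_n+\tau_nM_nv_n\|$, we get $\langle M_nv_n,Jv_n\rangle\to0$.

The vector $w_n=\exp(\tau_nM_n)v_n$ has norm at least $1$, because $\|\exp(-\tau_nM_n)\|\le1$. Expanding the exponential and using (2.1), we obtain

$$1\le\|v_n+\tau_nM_nv_n\|^2+\tau_n^2\langle M_n^2v_n,Jw_n\rangle+O(\tau_n^3).$$

As $Jw_n-Jv_n\to0$, (2.6) gives $\liminf\langle M_n^2v_n,Jv_n\rangle\ge0$.

Let $Y$ be the ultraproduct of the $Y_n$ along a free ultrafilter $\mathcal U$, and put $M=(M_n)$ and $v=(v_n)$. The operator $M$ is accretive, by the norm form of Definition 1. The functional $(h_n)\mapsto\lim_{\mathcal U}\langle h_n,Jv_n\rangle$ has norm one and takes the value $1$ at $v$. Since $Y$ is smooth, it equals $Jv$. Thus

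$$Mv\ne0,\qquad\langle Mv,Jv\rangle=0,\qquad\langle M^2v,Jv\rangle\ge0.$$

The last quantity must vanish, because $\langle\exp(-tM)v,Jv\rangle\le1$ for $t\ge0$. This contradicts (G). □

## 3. Convergence Analysis

We first prove strong convergence of (1.3), and then show that condition (G) is necessary.

**Theorem 1.** *Let $X$ be a uniformly convex and uniformly smooth Banach space satisfying* (G), *for example $L_p$ with $1<p<\infty$. Let $C$ be a closed convex sunny nonexpansive retract of $X$. Let $A:C\to X$ be such that $I-\Lambda A$ is nonexpansive for some $\Lambda>0$, and let $T:C\to C$ be $L$-Lipschitz and pseudo-contractive. Suppose that $F=Fix(T)\cap VI(C,A)\ne\emptyset$. Let $\alpha_n,\beta_n,\gamma_n\in(0,1)$ and $\lambda_n$ satisfy:*

(i) *$\beta_n\le\gamma_n$, $\sum\alpha_n=\infty$ and $\alpha_n/(\beta_n\gamma_n)\to0$;*

(ii) *$0<\inf\lambda_n\le\sup\lambda_n<\Lambda$;*

(iii) *one of the following:*

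- (a) *$\gamma_n\to0$ and $\beta_n\gamma_n^2\le o(\alpha_n)+\sigma_n$, where $\sigma_n\ge0$ and $\sum\sigma_n<\infty$;*
- (b) *$X$ is a Hilbert space and $\limsup\gamma_n<1/(1+\sqrt{1+L^2})$.*

*Then, for every $x_1\in C$, the sequence $\{x_n\}$ generated by (1.3) converges strongly to $Q_F(0)$, where $Q_F$ is the sunny nonexpansive retraction of $X$ onto $F$.*

*Proof.* For $0<\lambda<\Lambda$, put $G_\lambda=I-\lambda A$ and $S_\lambda=Q_CG_\lambda$. These mappings are nonexpansive, since

$$G_\lambda=\Big(1-\frac\lambda\Lambda\Big)I+\frac\lambda\Lambda(I-\Lambda A). \tag{3.1}$$

So is $W_\lambda=\frac12(S_\lambda+R_{\bar\gamma})Q_C:X\to C$, which fixes every point of $F$. Conversely, let $x=W_\lambda x$ and $w\in F$. Then $x-w$ is the midpoint of $S_\lambda x-w$ and $R_{\bar\gamma}x-w$, whose norms are at most $\|x-w\|$. Strict convexity gives $S_\lambda x=R_{\bar\gamma}x=x$. Thus $Fix(W_\lambda)=F$, and $x^*=Q_F(0)$ exists by Lemma 2.

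**Step 1. Boundedness.** By (1.2), $\|y_n-x^*\|\le\|x_n-x^*\|$. As in [14], we apply (1.2) with step $(1-\alpha_n)\lambda_n$ to write

$$x^*=Q_C\big(\alpha_nx^*+(1-\alpha_n)G_{\lambda_n}x^*\big). \tag{3.2}$$

Hence

$$\|z_n-x^*\|\le\alpha_n\|x^*\|+(1-\alpha_n)\|x_n-x^*\|.$$

In what follows $n$ is large, and $\sigma_n$ denotes a nonnegative summable sequence that may change from line to line. Lemma 4 in case (a), and Lemma 3 in case (b), give

$$\|x_{n+1}-x^*\|\le(1+\sigma_n)(1+\alpha_n/2)\|z_n-x^*\|.$$

Consequently,

$$\begin{aligned}\|x_{n+1}-x^*\|&\le(1+\sigma_n)\Big[\frac{3\alpha_n}2\|x^*\|+\Big(1-\frac{\alpha_n}2\Big)\|x_n-x^*\|\Big]\\&\le(1+\sigma_n)\max\{3\|x^*\|,\|x_n-x^*\|\}.\end{aligned}$$

Since $\prod(1+\sigma_n)<\infty$, the sequences $\{x_n\}$, $\{y_n\}$, $\{z_n\}$ and $\{Ay_n\}$ are bounded. This step does not use (G).

**Step 2. A recursive inequality.** By (3.2) and Proposition 1(2),

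$$\|z_n-x^*\|^2\le(1-\alpha_n)\|y_n-x^*\|\,\|z_n-x^*\|+\alpha_n\langle x^*,J(x^*-z_n)\rangle.$$

Therefore

$$\|z_n-x^*\|^2\le(1-\alpha_n)\|y_n-x^*\|^2+2\alpha_n\langle x^*,J(x^*-z_n)\rangle. \tag{3.3}$$

Define the nonnegative numbers $g_n=\|x_n-x^*\|^2-\|y_n-x^*\|^2$ and

$$h_n=\begin{cases}\dfrac{\beta_n}{\gamma_n}\big(\|z_n-x^*\|^2-\|R_{\gamma_n}z_n-x^*\|^2\big)&\text{in case (a)},\\[2mm] \beta_n\gamma_n(1-2\gamma_n-\gamma_n^2L^2)\|Bz_n\|^2&\text{in case (b)}.\end{cases}$$

In both cases,

$$\|x_{n+1}-x^*\|^2\le\|z_n-x^*\|^2-h_n+o(\alpha_n)+\sigma_n.$$

In case (a) this follows from (2.5), Step 1 and the convexity of $\|\cdot\|^2$. In case (b) it follows from Lemma 3. Together with (3.3), it gives

$$\|x_{n+1}-x^*\|^2\le(1-\alpha_n)\|x_n-x^*\|^2+\alpha_nb_n+\sigma_n, \tag{3.4}$$

where

$$b_n=2\langle x^*,J(x^*-z_n)\rangle-\frac{(1-\alpha_n)g_n+h_n}{\alpha_n}+o(1).$$

**Step 3. We show that $\limsup b_n\le0$.** Otherwise there is a subsequence along which $b_n\ge\varepsilon>0$ and $\lambda_n\to\lambda\in(0,\Lambda)$. All limits in this step are taken along it. Since $\alpha_n\to0$ and $\{z_n\}$ is bounded,

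$$g_n+h_n=O(\alpha_n),\qquad\liminf\langle x^*,J(x^*-z_n)\rangle>0. \tag{3.5}$$

By (i), $h_n=o(\beta_n\gamma_n)$. This yields $Bz_n\to0$, by Lemma 6 in case (a) and directly in case (b). By Lemma 4, $z_n-R_{\bar\gamma}z_n\to0$.

Next put $k_n=G_{\lambda_n}x_n-G_{\lambda_n}x^*$. We have

$$\|y_n-x^*\|\le\|k_n\|\le\|x_n-x^*\|,$$

and the differences between these three numbers tend to $0$, because $g_n\to0$. From (3.1) and (2.2) we obtain $k_n-(x_n-x^*)\to0$.

Proposition 1(2) gives $\|y_n-x^*\|^2\le\langle k_n,J(y_n-x^*)\rangle$, and hence

$$\|y_n-x^*\|\le\tfrac12\|k_n+y_n-x^*\|.$$

A second application of (2.2) gives $k_n-(y_n-x^*)\to0$. Thus $x_n-y_n\to0$. Moreover,

$$\|S_{\lambda_n}y_n-y_n\|\le\|y_n-x_n\|\to0,\qquad\|z_n-S_{\lambda_n}y_n\|\le\alpha_n\|G_{\lambda_n}y_n\|\to0.$$

Since $\|S_\lambda y_n-S_{\lambda_n}y_n\|\le|\lambda-\lambda_n|\,\|Ay_n\|\to0$, it follows that $z_n-S_\lambda z_n\to0$. Therefore $z_n-W_\lambda z_n\to0$, and Lemma 2 contradicts (3.5).

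Lemma 1 now applies to (3.4) and gives $x_n\to x^*$. □

**Remark 1.** In Hilbert space, $A$ is $\sigma$-inverse strongly monotone exactly when $I-2\sigma A$ is nonexpansive. Thus case (b) contains [14, Theorem 1] under condition (ii).

That condition is not stated in [14], but some such restriction is needed there too. Take $X=C=\mathbb R$, $T=I$ and $Ax=x-1$, so that $F=\{1\}$. Then

$$x_{n+1}=(1-\alpha_n)\big(x_n+\lambda_n(2-\lambda_n)(1-x_n)\big).$$

If $\lambda_n\in(0,2)$ and $\sum\lambda_n(2-\lambda_n)<\infty$, Lemma 1 gives $x_n\to0\notin F$.

**Remark 2.** Conditions (i) and (iii)(a) hold for

$$\alpha_n=\frac1{n+1},\qquad\beta_n=\gamma_n=(n+1)^{-2/5}. \tag{3.6}$$

They also allow $\gamma_n$ to tend to zero arbitrarily slowly. If $\gamma_n\to0$ and $\sum\gamma_n^{5/2}=\infty$, take $\beta_n=\gamma_n$ and $\alpha_n=\gamma_n^{5/2}$. We do not claim that the bound on $\beta_n\gamma_n^2$ in (iii)(a) is optimal.

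**Theorem 2.** *For a uniformly convex and uniformly smooth Banach space $X$, the following are equivalent.*

(1) *$X$ satisfies* (G).

(2) *In every Banach space finitely representable in $X$, the conclusion of Theorem 1 holds for all $C,A,T$ as in that theorem and all parameters satisfying* (i), (ii) *and* (iii)(a).

*More precisely, if (2.3) fails in such a space $Y$, there are admissible affine $A,T$ on $C=Y$ for which every sequence generated by (1.3), with (3.6) and $\lambda_n=1/2$, converges to a point outside $F$.*

*Proof.* Finite representability is transitive, so Theorem 1 gives (1)⇒(2).

Conversely, let $Y,M,v$ violate (2.3). Put $\Pi x=\langle x,Jv\rangle v$ and

$$C=Y,\qquad A=I-\Pi,\qquad Tx=x-M(x+v).$$

Then $I-A=\Pi$ is nonexpansive, so we may take $\Lambda=1$. The mapping $T$ is Lipschitz and pseudo-contractive. Since $VI(C,A)=\mathbb Rv$ and $Mv\ne0$, we have $F=\{-v\}$.

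By Step 1 above, $\{x_n\}$ is bounded. Write $x_n=a_nv+w_n$ with $\Pi w_n=0$, and put

$$s_n=1+(1-\alpha_n)a_n,\qquad\kappa_n=(1-\alpha_n)/4.$$

Then $z_n+v=s_nv+\kappa_nw_n$, and (1.3) becomes

$$\begin{aligned}x_{n+1}={}&(1-\alpha_n)a_nv+\kappa_nw_n-\gamma_n(1+\gamma_n)(s_nMv+\kappa_nMw_n)\\&+\gamma_n^2(s_nM^2v+\kappa_nM^2w_n).\end{aligned} \tag{3.7}$$

Applying $I-\Pi$ gives $\|w_{n+1}\|\le\frac14\|w_n\|+O(\gamma_n)$. As $\gamma_{n+1}/\gamma_n\to1$, it follows that $\|w_n\|=O(\gamma_n)$.

Let $d_n=\operatorname{dist}(w_n,\mathbb RMv)$. Since $(I-\Pi)Mv=Mv$, the same equation now gives $d_{n+1}\le\frac14d_n+O(\gamma_n^2)$. Hence $d_n=O(\gamma_n^2)$. Because $\langle M^2v,Jv\rangle=0$,

$$|\langle Mw_n,Jv\rangle|\le\|M\|d_n=O(\gamma_n^2).$$

Applying $Jv$ to (3.7), we obtain $a_{n+1}=(1-\alpha_n)a_n+O(\gamma_n^3)$. Lemma 1 gives $|a_n|\to0$. Thus $x_n\to0\notin F$. □

**Remark 3.** In (i), the condition $\alpha_n=o(\beta_n\gamma_n)$ cannot be weakened to $\alpha_n=O(\beta_n\gamma_n)$, even in the Euclidean plane. In the last construction, let $M$ be the rotation through $\pi/2$ and $v$ any unit vector. Take $\beta_n=\gamma_n=(n+1)^{-2/5}$ and $\alpha_n=\gamma_n^2$.

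If $x_n\to-v$, then $s_n\to0$, and (3.7) gives $\|w_n\|=o(\gamma_n)$. Since $\langle Mv,v\rangle=0$, it then gives $a_{n+1}=(1-\alpha_n)a_n+o(\alpha_n)$. So $a_n\to0$, a contradiction.

## 4. Examples

The first example shows that both thresholds in Proposition 2 are sharp.

**Example 1.** *There is a $3$-uniformly convex and $3/2$-uniformly smooth norm on $\mathbb R^3$ for which (2.3) fails. By Theorem 2, the conclusion of Theorem 1 fails in this space.*

*Proof.* **Step 1. A convex function on the plane.** Call $V:\mathbb R^2\to\mathbb R$ *homogeneous* if $V(sa,s^2b)=s^3V(a,b)$ for $s>0$. The functions

$$V_1=\max_{t\ge0}\Big(-bt-\frac{at^2}2-\frac{t^3}{12}\Big),\qquad V_2=\Big(\frac{a^2}4-b\Big)_+^{3/2},\qquad V_3=|a|^3+|b|^{3/2}$$

are nonnegative, convex and homogeneous. For a subgradient $(\xi,\zeta)$ at $(a,b)$, consider the quantity $\mathcal L=\xi+a\zeta-b$.

The subdifferential of $V_1$ is the convex hull of the vectors $(-t^2/2,-t)$, with $t$ a maximizer. A positive maximizer satisfies $b+at+t^2/4=0$, which gives $\mathcal L=-t^2/4$. If $t=0$ is a maximizer, then $\mathcal L=-b\le0$, and $b=0$ forces $a\ge0$. Hence, on the compact set $\Sigma=\{a^2+|b|=1\}$, all subgradients of $V_1$ have $\mathcal L\le0$, with strict inequality except at $(1,0)$.

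Near $(1,0)$,

$$\partial_aV_2+a\,\partial_bV_2=-\tfrac34a\,(a^2/4-b)^{1/2}<0.$$

By compactness and upper semicontinuity of the subdifferential, there is $\varepsilon>0$ such that all subgradients of $V_0=V_1+\varepsilon V_2$ have $\mathcal L<0$ on $\Sigma$.

We now smooth $V_0$ by infimal convolution. For $k\ge1$, put

$$W_k(z)=\min_{z'}\{V_0(z')+kV_3(z-z')\},\qquad V=W_k+V_3/k.$$

Both functions are convex and homogeneous. Using the minimizer $z'$ for $z$ as a competitor at $z\pm h$, we get

$$W_k(z+h)+W_k(z-h)-2W_k(z)\le K|h|^{3/2}$$

on bounded sets. So $W_k$ is differentiable, with locally $1/2$-Hölder gradient. Also $\nabla W_k(z)\in\partial V_0(z')$, and $kV_3(z-z')\le V_0(z)$ shows that $z'\to z$ uniformly on $\Sigma$ as $k\to\infty$.

We can therefore fix $k$ so large that $\nabla V$ has $\mathcal L<0$ on $\Sigma$. By homogeneity,

$$\partial_aV+a\,\partial_bV-b\le-c(a^2+|b|),\qquad|\partial_aV|\le K(a^2+|b|). \tag{4.1}$$

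Furthermore, $V>0$ off the origin, $\nabla V(0)=0$, and $\nabla V$ is locally $1/2$-Hölder. The summand $V_3/k$ ensures that, on bounded sets,

$$\frac{V(z)+V(z')}2-V\Big(\frac{z+z'}2\Big)\ge c|z-z'|^3. \tag{4.2}$$

**Step 2. The norm.** For $x=(r,a,b)$, put

$$\Phi(x)=r+V(a,b),\qquad\Psi(x)=\Phi(x)_+^2+\Phi(-x)_+^2.$$

The set $\{\Psi\le1\}$ is a compact, convex, symmetric neighborhood of $0$. Take it as the unit ball. On the unit sphere,

$$Jx=\frac{\nabla\Psi(x)}{\langle x,\nabla\Psi(x)\rangle},$$

and the denominator is at least $1$ by convexity. So $J$ is $1/2$-Hölder on the sphere, which gives $\rho_X(t)\le Kt^{3/2}$.

Let $x=(r,z)$ and $x'=(r',z')$ be sufficiently close unit vectors. After changing both signs if necessary, $\Phi\ge1/2$ on $[x,x']$. By (4.2) and the convexity of the second summand of $\Psi$,

$$1-\Psi\Big(\frac{x+x'}2\Big)\ge\frac14(\Phi(x)-\Phi(x'))^2+c|z-z'|^3.$$

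Since $|r-r'|\le|\Phi(x)-\Phi(x')|+K|z-z'|$, the right side is at least $c\|x-x'\|^3$. As $\Psi$ is locally Lipschitz, we conclude that $\delta_X(t)\ge ct^3$.

**Step 3. The operator.** Let $v=(1,0,0)$, so that $\|v\|=1$ and $Jv=(1,0,0)$. Define $Dx=(0,a,b)$ and $Nx=(-b,r,a)$.

Since $\langle z,\nabla V(z)\rangle\ge V(z)$, we have $\langle Dx,\nabla\Psi(x)\rangle>0$ at every unit vector $x\ne\pm v$. For unit vectors near $v$, (4.1) gives

$$\langle Nx,\nabla\Psi(x)\rangle=2(-b+r\,\partial_aV+a\,\partial_bV)\le2(-c+K|r-1|)(a^2+|b|)\le0.$$

By symmetry, the left side is also nonpositive near $-v$. Compactness now shows that $M=D-\eta N$ is accretive for small $\eta>0$. Finally,

$$Mv=(0,-\eta,0),\qquad M^2v=(0,-\eta,\eta^2),$$

so (2.3) fails. □

The second example shows that case (iii)(b) does not extend to $L_p$, $p\neq2$, even with a smaller upper bound on $\gamma_n$.

**Example 2.** *Let $X=\ell_p$ or $L_p[0,1]$, where $1<p<\infty$ and $p\ne2$, and let $L>1$. There is a linear $L$-Lipschitz pseudo-contraction $T$ on $C=X$ with the following property. For all $\beta,\gamma\in(0,1)$, there are a linear $A$ with $\|I-A\|\le1$, a number $\lambda\in(0,1)$ and a point $x_1$ such that (1.3), with $\beta_n=\beta$, $\gamma_n=\gamma$ and $\lambda_n=\lambda$, gives $\|x_n\|\to\infty$ for every sequence $\alpha_n\to0$ in $(0,1)$. Here $0\in F$.*

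*Proof.* Assume first that $p>2$. The constants $c,K$ below depend only on $p$.

**Step 1. A triangular operator.** Let $\Omega_m=\{1,\dots,m\}\times\{\pm1\}$, and call $\{j\}\times\{\pm1\}$ the $j$-th level. Give this level a probability $\mu_j$ proportional to $4^{-j}$, divided equally between its two points. Write $\mathbb E$ for expectation.

Let $r_j$ equal $\pm\mu_j^{-1/2}$ at $(j,\pm1)$ and vanish elsewhere. The $r_j$ have mean zero and are orthonormal in $L_2(\Omega_m)$. With $\hat h_j=\mathbb E[hr_j]$, define

$$Vh=\frac1{\sqrt m}\sum_{j=1}^m\Big(\hat h_j+2\sum_{k>j}\hat h_k\Big)r_j.$$

Then $V1=0$, $\mathbb E[Vh]=0$, and

$$\mathbb E[hVh]=\frac1{\sqrt m}\Big(\sum_j\hat h_j\Big)^2\ge0,\qquad|Vh|\le2\|h\|_2\,\mu_j^{-1/2}\ \text{ on level }j. \tag{4.3}$$

Let $[h]_j$ be the $L_p$ norm of the restriction of $h$ to level $j$. Hölder's inequality gives $|\hat h_k|\le\mu_k^{1/2-1/p}[h]_k$, and so

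$$[Vh]_j\le2\sum_{k\ge j}4^{-(k-j)(1/2-1/p)}[h]_k.$$

By Young's convolution inequality, $\|Vh\|_p\le K\|h\|_p$.

**Step 2. Accretivity.** Put $\varphi(t)=|t|^{p-2}t$, so that $Jf$ is a positive multiple of $\varphi(f)$. Write $\varphi(1+t)=1+(p-1)t+\omega(t)$. Comparing the behavior at $0$ and at infinity gives

$$t(\varphi(1+t)-1)\ge c(t^2+|t|^p),\qquad|\omega(t)|\le K\min\{t^2+|t|^p,\ 1+|t|^{p-1}\}.$$

Let $h\ne0$ have mean zero, and put $\Delta=\|h\|_2^2+\|h\|_p^p$. The first inequality yields

$$\mathbb E[h\,\varphi(1+h)]\ge c\Delta. \tag{4.4}$$

On levels with $\mu_j\ge\Delta$, (4.3) gives $|Vh|\le2$. These levels contribute at most $K\Delta$ to $\mathbb E|\omega(h)Vh|$. The other levels have total measure at most $4\Delta/3$. By Hölder's inequality, their contribution is at most

$$K\|Vh\|_p\big(\Delta^{1-1/p}+\|h\|_p^{p-1}\big)\le K\Delta.$$

Together with $\mathbb E[Vh]=0$ and (4.3), this gives

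$$\mathbb E[Vh\,\varphi(1+h)]\ge-K\Delta. \tag{4.5}$$

By (4.4) and (4.5), there is $\kappa>0$, independent of $m$, such that $M_m=\kappa(I-\mathbb E)+V$ satisfies $\mathbb E[M_mf\,\varphi(f)]\ge0$ whenever $\mathbb Ef=1$. Homogeneity and continuity extend this to all $f$. Thus the $M_m$ are accretive and uniformly bounded.

**Step 3. The Ishikawa step expands a vector.** Take $h=\sum_jr_j$. The matrix of $V$ on the span of the $r_j$ has nonnegative entries, so

$$\mathbb E[hM_mh]=\kappa m+m^{3/2},\qquad\mathbb E[hM_m^2h]\ge\frac4m\binom m3.$$

The ratio of the second expectation to the first tends to infinity with $m$. For $f=1+th$ and $i=1,2$,

$$\mathbb E[M_m^if\,\varphi(f)]=(p-1)t^2\,\mathbb E[hM_m^ih]+o(t^2)\qquad(t\to0).$$

The $\ell_p$-sum of the spaces $L_p(\Omega_m)$ is isometric to $\ell_p$. On it, let $M=\eta\bigoplus_mM_m$, with $\eta>0$ so small that $\|M\|\le L-1$. Then $M$ is accretive. Given $\gamma>0$, choosing first $m$ large and then $t$ small produces a unit vector $v$ with

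$$\gamma\langle M^2v,Jv\rangle>(1+\gamma)\langle Mv,Jv\rangle. \tag{4.6}$$

For $1<p<2$, take the adjoint of the operator constructed for the conjugate exponent, and replace $v$ by $Jv$. This preserves accretivity, the norm bound and (4.6). For $L_p[0,1]$, which is isometric to $L_p([0,1];\ell_p)$, let $M$ act pointwise and regard $v$ as a constant function.

In all cases, put $T=I-M$. Then

$$U=U_{\beta,\gamma}=I-\beta(1+\gamma)M+\beta\gamma M^2,$$

and (4.6) says that $\langle Uv,Jv\rangle>1$.

**Step 4. Divergence.** Let $\Pi x=\langle x,Jv\rangle v$ and $A=I-\Pi$. At $\lambda=1$, the operator $U(I-\lambda A)^2$ equals the rank-one operator $U\Pi$. It has the isolated, algebraically simple eigenvalue $\langle Uv,Jv\rangle>1$. Such an eigenvalue persists, and remains real, under small real perturbations. So for some $\lambda\in(0,1)$, the operator $U(I-\lambda A)^2$ has a real eigenvalue $\nu>1$.

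Let $x_1$ be a corresponding eigenvector. Then (1.3) gives

$$x_{n+1}=\Big(\prod_{k=1}^n\nu(1-\alpha_k)\Big)x_1.$$

Since $\alpha_k\to0$, we conclude that $\|x_n\|\to\infty$. □
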